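# A Short Proof That Laplacian-Based Feature Partitioning Recovers the True Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peterfreund, Lindenbaum, Kluger and Landa divide the features of a dataset into $K$ groups by minimizing a graph smoothness objective. Their main result computes the high-dimensional limit of this objective and shows, for $K=2$, that its minimizers approach the true partition. We give a short, self-contained proof of both parts. In suitable variables, the leading part of the limit is a constant plus a sum of non-negative terms, and recovery follows by bounding each term by the sum. The argument needs no case analysis and applies to every $K\ge2$.

## 1 Introduction

When different groups of features are driven by different latent variables, a single embedding of the data can obscure all of them. Peterfreund et al. (2025) therefore learn a partition of the features together with one affinity graph per group. They justify this approach by a recovery guarantee in two parts. Their Theorem 1 gives the limit of the objective as the number of samples and the dimension grow. Their Theorem 2 locates the minimizers of its leading terms when $K=2$.

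The only earlier proof we know is theirs. All numbering and comparisons below refer to the manuscript version of their paper, where it occupies Appendix E.2. It uses a Karush–Kuhn–Tucker computation, five auxiliary lemmas (Lemmas 2 and 5–8), and a kernel expansion quoted from Singer (2006). The minimizers are found by dividing the square of possible proportions into regions and estimating the objective separately on them.

Two observations shorten the proof. First, the limit depends on the partition only through a matrix of ratios whose rows and columns have weighted mean one. This fact replaces the division into regions, and it also bounds all the kernel bandwidths. Second, the pairwise distances in a group are values of one quadratic form in a fixed number of variables, so they can be controlled simultaneously. We need one auxiliary lemma, which we prove.

**Related work.** We keep two ideas of Peterfreund et al. (2025): the order of the limit computation (eliminate the graphs, pass to the limit, factor over the manifolds), and the comparison with a nearly correct partition. We eliminate the graphs by the classical Gibbs variational principle; for related descriptions of Gaussian affinities, see Landa et al. (2021) and Van Assel et al. (2023). Our auxiliary lemma is the leading-order case of a known expansion (Coifman & Lafon, 2006, Lemma 8; Singer, 2006; Liou & Lu, 2025). Its proof uses tangent-plane coordinates, as Coifman and Lafon do. The fourth-moment estimate below is Cantelli's argument for the strong law of large numbers.

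## 2 Analysis in the High-Dimensional Regime

This section sets out the problem and data model of Peterfreund et al. (2025) and then states the two parts of the guarantee. Appendix A contains the proofs.

For $\boldsymbol\omega\in[0,1]^D$, write $\|\boldsymbol v\|_{\boldsymbol\omega}^2=\sum_d\omega_dv_d^2$ and $\bar\omega=D^{-1}\sum_d\omega_d$. We use the convention $0\log0=0$.

**Problem 1.** *Given $\boldsymbol y_1,\dots,\boldsymbol y_N\in\mathbb R^D$, $K\ge2$ and $\epsilon>0$, minimize*

$$G_\epsilon=\sum_{k=1}^K\sum_{i,j=1}^N W^{(k)}_{i,j}\left(\frac{\|\boldsymbol y_i-\boldsymbol y_j\|^2_{\boldsymbol\omega^{(k)}}}{\bar\omega^{(k)}}+\epsilon\log W^{(k)}_{i,j}\right)\tag{1}$$

*over row-stochastic matrices $\boldsymbol W^{(k)}$ with zero diagonal and nonzero vectors $\boldsymbol\omega^{(k)}\in[0,1]^D$ with $\sum_k\omega_d^{(k)}=1$ for every $d$.*

**Data setup.** For $s=1,\dots,K+1$, let $\mathcal M_s\subset\mathbb R^{d_s}$ be a smooth compact submanifold without boundary, of dimension $m_s$. It carries a smooth positive density $f_s$ with entropy $h_s=-\int f_s\log f_s$. We take $m_s\ge1$ for $s\le K$, while the shared manifold $\mathcal M_{K+1}$ may be a point. Put $m=\sum_{s=1}^{K+1}m_s$.

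The latent points $\boldsymbol x_1,\boldsymbol x_2,\dots$ are drawn independently from the product density $f=\prod_sf_s$ on $\mathcal M=\prod_s\mathcal M_s$. The observation $\boldsymbol y_i$ is the concatenation of the $K$ blocks

$$\boldsymbol y_i^{(s)}=\boldsymbol P^{(s)}\begin{bmatrix}\boldsymbol x_i^{(s)}\\ \boldsymbol x_i^{(K+1)}\end{bmatrix}\in\mathbb R^{D_s},\qquad s=1,\dots,K,$$

where $\boldsymbol P^{(s)}$ has independent $\mathcal N(0,1/D_s)$ entries. As $D=\sum_sD_s$ grows, $D_s/D\to\beta_s\in(0,1)$. Put $\beta=\min_s\beta_s$.

For each $D$, fix a deterministic partition $\{\boldsymbol\omega^{(k)}\}$, and let $\boldsymbol\omega^{(k,s)}$ be the restriction of $\boldsymbol\omega^{(k)}$ to block $s$. We assume that the share of block $s$ assigned to group $k$ converges: $D_s^{-1}\sum_d\omega_d^{(k,s)}\to p_s^{(k)}$. We view $p$ as a matrix with rows $k$ and columns $s$, so the true partitions correspond to permutation matrices. For $0<\epsilon\le K^{-2}$, the admissible proportions are

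$$\Delta_\epsilon=\Big\{p\in[\sqrt\epsilon,\,1-(K-1)\sqrt\epsilon]^{K\times K}:\ \sum_kp_s^{(k)}=1\text{ for every }s\Big\}.$$

The quantity to be analyzed is

$$L_{N,D}=\frac1{\epsilon N}\min_{\{\boldsymbol W^{(k)}\}}G_\epsilon+K\log N.\tag{2}$$

**The ratios.** For $p\in\Delta_\epsilon$ and $k,s\le K$, define

$$b_k=\sum_{t=1}^K\beta_tp_t^{(k)},\qquad r_{k,s}=\frac{p_s^{(k)}}{b_k},\qquad r_{k,K+1}=\sum_{t=1}^Kr_{k,t},$$

and let

$$F(p)=\sum_{k=1}^K\sum_{s=1}^{K+1}\frac{m_s}2\log r_{k,s}.\tag{3}$$

Both $(\beta_s)$ and $(b_k)$ are probability vectors, and for $k,s\le K$ the definitions give

$$\sum_{t=1}^K\beta_tr_{k,t}=1,\qquad \sum_{l=1}^Kb_lr_{l,s}=1.\tag{4}$$

Hence *every row and every column of the matrix $(r_{k,s})_{k,s\le K}$ has an entry that is at least one*. Using also $b_k\le1$ and $\beta_t\ge\beta$, we obtain

$$\sqrt\epsilon\le p_s^{(k)}\le r_{k,s}\le r_{k,K+1},\qquad 1\le r_{k,K+1}\le1/\beta.\tag{5}$$

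The first theorem shows that $F$ governs the limit of Eq. 2.

**Theorem 1.** *There are $\tilde\epsilon\in(0,K^{-2}]$ and $C>0$, depending only on $\mathcal M$ and $f$, with the following property. For every $\epsilon\le\tilde\epsilon$ and $p\in\Delta_\epsilon$, as $N,D\to\infty$ at any relative rate, $L_{N,D}$ converges almost surely to a number $L_\epsilon(p)$ satisfying*

$$\Big|L_\epsilon(p)-\Big(F(p)-\frac{Km}2\log(\pi\epsilon)+K\sum_{s=1}^{K+1}h_s\Big)\Big|\le C\sqrt\epsilon.\tag{6}$$

This gives Eqs. 16–17 of Peterfreund et al. (2025), where the convergence is stated in probability. We read two misprints there as their proof does (their Eqs. 166 and 175): the entropy term is summed over $k$, and every denominator is $\sum_tp_t^{(k)}\beta_t$.

The second theorem locates the minimizers of $F$, and also its approximate minimizers.

**Theorem 2.** *Let $\eta\ge0$, $B=e^{2\eta}\beta^{-Km}$ and $0<\epsilon<B^{-2}$. If $p\in\Delta_\epsilon$ and $F(p)\le\min_{\Delta_\epsilon}F+\eta$, then there is a permutation $\sigma$ of $\{1,\dots,K\}$ such that*

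$$p_s^{(k)}\le B\sqrt\epsilon\qquad\text{whenever }k\ne\sigma(s).\tag{7}$$

*As $\epsilon\to0$, the set of minimizers of $F$ on $\Delta_\epsilon$ converges in Hausdorff distance to the set of permutation matrices.*

For $K=2$, the function $F$ is the one in their Theorem 2, with $(p_1,p_2)=(p_1^{(1)},p_2^{(1)})\in[\sqrt\epsilon,1-\sqrt\epsilon]^2$. The two permutation matrices are their limiting minimizers $(1,0)$ and $(0,1)$.

## 3 Discussion

The tolerance $\eta$ connects the two theorems. By Eq. 6, a minimizer of $L_\epsilon$ on $\Delta_\epsilon$ minimizes $F$ to within $\eta=2C\sqrt\epsilon$. For small $\epsilon$, Eq. 7 therefore also holds for the exact limiting objective, remainder included.

As in the original result, the partitions are fixed before the data are drawn, and the minimization over $p$ takes place after the limit. We make no claim about minimizers of Problem 1 at finite $N$ and $D$.

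## A Proofs

*Proofs overview.* There are three items.

1. **Lemma 1** evaluates a Gaussian integral on one manifold by Taylor's formula.
2. **The proof of Theorem 1** eliminates the graphs by Jensen's inequality, passes to the limit by the law of large numbers, and applies Lemma 1.
3. **The proof of Theorem 2** uses only Eqs. 3–5 and can be read first.

### A.1 The limiting objective

**Lemma 1.** *Let $\mathcal X$ be a smooth compact $n$-dimensional submanifold of Euclidean space without boundary, and let $q$ be a smooth positive density on it. As $t\to0^+$, uniformly in $\boldsymbol x\in\mathcal X$,*

$$\log\int_{\mathcal X}e^{-\|\boldsymbol x-\boldsymbol z\|^2/t}q(\boldsymbol z)\,d\boldsymbol z=\frac n2\log(\pi t)+\log q(\boldsymbol x)+O(t).$$

*Proof.* Near $\boldsymbol x$, write $\mathcal X$ as a graph $\boldsymbol z=\boldsymbol x+\boldsymbol u+\phi(\boldsymbol u)$ over a ball $\|\boldsymbol u\|<\rho$ in the tangent space. Here $\phi$ takes values in the normal space, $\phi(0)=0$ and $\phi'(0)=0$. By compactness, $\rho$ and the derivative bounds used below can be chosen independently of $\boldsymbol x$, and the rest of $\mathcal X$ lies at distance at least some fixed $c>0$ from $\boldsymbol x$. Orthogonality and Taylor's formula give

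$$\begin{aligned}\|\boldsymbol x-\boldsymbol z\|^2&=\|\boldsymbol u\|^2+\|\phi(\boldsymbol u)\|^2,\qquad\|\phi(\boldsymbol u)\|^2=O(\|\boldsymbol u\|^4),\\ d\boldsymbol z&=\det(\boldsymbol I+\phi'^T\phi')^{1/2}\,d\boldsymbol u=\big(1+O(\|\boldsymbol u\|^2)\big)\,d\boldsymbol u,\\ q(\boldsymbol z)&=q(\boldsymbol x)+\ell(\boldsymbol u)+O(\|\boldsymbol u\|^2),\end{aligned}$$

with $\ell$ linear. Since $|e^{-a}-1|\le a$ for $a\ge0$, the integral equals

$$\int_{\|\boldsymbol u\|<\rho}e^{-\|\boldsymbol u\|^2/t}\Big(q(\boldsymbol x)+\ell(\boldsymbol u)+O\big(\|\boldsymbol u\|^2+\|\boldsymbol u\|^4/t\big)\Big)d\boldsymbol u+O(e^{-c^2/t}).$$

The constant term contributes $(\pi t)^{n/2}q(\boldsymbol x)$, up to an exponentially small tail. The linear term is odd and contributes zero. The substitution $\boldsymbol u=\sqrt t\,\boldsymbol v$ shows that the remainder contributes $O(t^{n/2+1})$. The integral is thus $(\pi t)^{n/2}(q(\boldsymbol x)+O(t))$. As $\min q>0$, taking logarithms proves the lemma. □

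**Theorem 1 (restated).** *For $\epsilon\le\tilde\epsilon(\mathcal M,f)$ and $p\in\Delta_\epsilon$, the quantity $L_{N,D}$ converges almost surely as $N,D\to\infty$, and its limit satisfies Eq. 6.*

*Proof of Theorem 1.* **The graphs.** For real numbers $c_j$ and a probability vector $(w_j)$, Jensen's inequality gives

$$\sum_jw_j(c_j+\log w_j)=-\sum_{j:\,w_j>0}w_j\log\frac{e^{-c_j}}{w_j}\ge-\log\sum_je^{-c_j},$$

with equality when $w_j\propto e^{-c_j}$. Applying this to each row of each graph, we get

$$L_{N,D}=-\sum_{k=1}^K\frac1N\sum_{i=1}^N\log\Big(\frac1N\sum_{j\ne i}e^{-c^{(k)}_{i,j}}\Big),\qquad c_{i,j}^{(k)}=\frac{\|\boldsymbol y_i-\boldsymbol y_j\|^2_{\boldsymbol\omega^{(k)}}}{\epsilon\,\bar\omega^{(k)}}.\tag{8}$$

**The distances.** Fix $k$. By the data setup, $c_{i,j}^{(k)}=Q_D(\boldsymbol x_i-\boldsymbol x_j)$, where

$$Q_D(\boldsymbol v)=\frac1{\epsilon\,\bar\omega^{(k)}}\sum_{s=1}^K\begin{bmatrix}\boldsymbol v^{(s)}\\ \boldsymbol v^{(K+1)}\end{bmatrix}^T\boldsymbol S_s\begin{bmatrix}\boldsymbol v^{(s)}\\ \boldsymbol v^{(K+1)}\end{bmatrix},\qquad \boldsymbol S_s=(\boldsymbol P^{(s)})^T\operatorname{diag}(\boldsymbol\omega^{(k,s)})\boldsymbol P^{(s)}.$$

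The size of $\boldsymbol S_s$ is fixed, and $\mathbb E\boldsymbol S_s\to p_s^{(k)}\boldsymbol I$. Each entry of $\boldsymbol S_s-\mathbb E\boldsymbol S_s$ is an average of $D_s$ independent centered variables with uniformly bounded fourth moments. Its fourth moment is therefore $O(D^{-2})$, which is summable in $D$, so the entry tends to zero almost surely. Since $\bar\omega^{(k)}\to b_k$, it follows that almost surely

$$Q_D(\boldsymbol v)\to Q(\boldsymbol v)=\frac1\epsilon\sum_{s=1}^{K+1}r_{k,s}\|\boldsymbol v^{(s)}\|^2\quad\text{uniformly on bounded sets.}\tag{9}$$

**The averages.** For $\boldsymbol x\in\mathcal M$, let

$$\hat g_N(\boldsymbol x)=\frac1N\sum_{j=1}^Ne^{-Q(\boldsymbol x-\boldsymbol x_j)},\qquad g_k(\boldsymbol x)=\int_{\mathcal M}e^{-Q(\boldsymbol x-\boldsymbol z)}f(\boldsymbol z)\,d\boldsymbol z.$$

By the strong law, almost surely $\hat g_N\to g_k$ on a countable dense subset of $\mathcal M$. These functions share a Lipschitz constant and $\mathcal M$ is compact, so the convergence is uniform. Since $e^{-a}$ is 1-Lipschitz for $a\ge0$,

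$$\max_{i\le N}\Big|\frac1N\sum_{j\ne i}e^{-c_{i,j}^{(k)}}-g_k(\boldsymbol x_i)\Big|\le\sup_{\boldsymbol x,\boldsymbol z\in\mathcal M}|(Q_D-Q)(\boldsymbol x-\boldsymbol z)|+\frac1N+\sup_{\mathcal M}|\hat g_N-g_k|.$$

Each term on the right depends on only one of $N,D$ and tends to zero almost surely. As $\min g_k>0$, we may replace the inner averages in Eq. 8 by $g_k(\boldsymbol x_i)$ with an error tending to zero. The strong law for the bounded variables $\log g_k(\boldsymbol x_i)$ now gives, almost surely,

$$L_{N,D}\to L_\epsilon(p):=-\sum_{k=1}^K\int_{\mathcal M}f\log g_k.$$

**The integral.** By Eq. 9, $g_k$ is a product of $K+1$ integrals of the form in Lemma 1. Their bandwidths $t=\epsilon/r_{k,s}$ are at most $\sqrt\epsilon$ by Eq. 5. For $\epsilon$ below a threshold depending only on $\mathcal M$ and $f$, we thus have, uniformly in $\boldsymbol x$ and $p$,

$$\log g_k(\boldsymbol x)=\sum_{s=1}^{K+1}\Big(\frac{m_s}2\log\frac{\pi\epsilon}{r_{k,s}}+\log f_s(\boldsymbol x^{(s)})\Big)+O(\sqrt\epsilon).$$

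Integrating against $-f$ and summing over $k$ yields Eq. 6. □

### A.2 The minimizers

**Theorem 2 (restated).** *Let $B=e^{2\eta}\beta^{-Km}$ and $\epsilon<B^{-2}$. Every $p$ that minimizes $F$ on $\Delta_\epsilon$ to within $\eta$ satisfies Eq. 7 for some permutation $\sigma$. As $\epsilon\to0$, the set of minimizers converges to the set of permutation matrices.*

*Proof of Theorem 2.* Put $\delta=\sqrt\epsilon$, so that $\delta<1/B\le\beta\le1/K$, and define

$$\Phi(p)=2F(p)-(K-1)\sum_{s=1}^Km_s\log\delta.$$

Let $p^\circ\in\Delta_\epsilon$ have $\delta$ off the diagonal and $1-(K-1)\delta$ on it. Its rows sum to one, so it has $b_k\ge\beta$. Its ratios are therefore at most $\delta/\beta$ when $s\le K$ and $k\ne s$, and at most $1/\beta$ otherwise. Hence

$$\Phi(p)\le\Phi(p^\circ)+2\eta\le Km\log(1/\beta)+2\eta=\log B.$$

Now consider the ratios of $p$. By Eq. 4, for each column $s\le K$ we can choose a row $\sigma(s)$ with $r_{\sigma(s),s}\ge1$. Then

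$$\Phi(p)=\sum_{s=1}^K\sum_{k\ne\sigma(s)}m_s\log\frac{r_{k,s}}\delta+\sum_{s=1}^Km_s\log r_{\sigma(s),s}+\sum_{k=1}^Km_{K+1}\log r_{k,K+1}.$$

Every term is non-negative, by Eq. 5 and the choice of $\sigma$. Every term is therefore at most $\log B$. Since $m_s\ge1$ for $s\le K$,

$$p_s^{(k)}\le r_{k,s}\le B\delta<1\qquad\text{whenever }k\ne\sigma(s).$$

A row $k$ outside the image of $\sigma$ would have $r_{k,s}<1$ for all $s\le K$, contradicting Eq. 4. So $\sigma$ is a permutation, and Eq. 7 holds.

Finally, take $\eta=0$. Minimizers exist because $F$ is continuous and $\Delta_\epsilon$ is compact. By Eq. 7, each is entrywise within $(K-1)B\sqrt\epsilon$ of a permutation matrix. Permuting the rows preserves $F$ and $\Delta_\epsilon$, so every permutation matrix is also within this distance of a minimizer. □
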